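\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{Dimension-Free Decoupling of Channels with Small Independent Blocks
and the Order of Limits in MIMO-CDMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze a linear multiple-access channel with unit Gaussian noise whose
matrix is known to the receiver and consists of independent zero-mean blocks,
one for each chip and each user. The users are independent and transmit vectors
with arbitrary distributions of finite power. We prove that if the mean gain of
each user is at most one and every block has squared norm at most $1/d$, then the
mutual information differs from a matrix-valued replica formula by at most
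$C_0d^{-c}$ times the sum of the input dimensions and powers. The constants are
absolute. Thus the blocks may be of any size, and they need be neither Gaussian
nor identically distributed. For MIMO-CDMA with i.i.d.\ chips of any fixed
zero-mean law of finite variance, this proves the formula of Takeuchi and Tanaka
uniformly in the numbers of antennas, at bounded load and signal-to-noise ratio.
For their fading model with a limited number of scatterers, with Gaussian
steering matrices, bounded i.i.d.\ attenuations, and i.i.d.\ symbols, we prove
that their hierarchical formula holds when the many-user and many-antenna limits
are taken in either order or together.
\end{abstract}

\section{Introduction}
Code-division multiple access with multiple antennas (MIMO-CDMA) separates users
both by their spreading sequences and by their spatial signatures. For Gaussian
modulation, random matrix theory gives the spectral efficiency of CDMA
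\cite{Tse99,Verdu99}, of MIMO-CDMA \cite{Mantravadi03}, and of channels with a
more general block structure \cite{Far08}. For practical modulation schemes, the
corresponding formulas were found with the replica method
\cite{Tanaka02,Guo05,Muller03}.

Takeuchi and Tanaka \cite{Takeuchi07} used this method to predict a hierarchy.
With many users, MIMO-CDMA should split into single-user MIMO channels, and with
many antennas each of these should split into scalar channels. They took the
many-user limit first and stated that the spectral efficiency changes if the
order is reversed. This leaves open whether the prediction applies to a system
that has as many antennas as users, or more.

For scalar inputs and i.i.d.\ matrices the replica formula is now a theorem
\cite{Korada10,Reeves19,Barbier16,Korada11}. It has been extended to products of
matrices \cite{Barbier18} and to vector inputs of a fixed dimension
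\cite{Aubin18}. Proofs for vector inputs rely on the concentration of an overlap
matrix \cite{Barbier19}, whose size here is the number of antennas. A slowly
growing size has been handled in the different problem of symmetric matrix
factorization \cite{Barbier24}. The overlap has rank at most the number of users,
so this approach is not suited to larger arrays. For multiuser channels with long
dependent inputs, the replica method remains in use as an ansatz \cite{Cakmak26}.

In this paper, we show that only the spreading needs to be large. We prove the
replica formula for channel matrices with independent zero-mean blocks of small
norm and for independent inputs of finite power (Theorem~\ref{main}). The error
per unit of input dimension and power depends on no dimension of the system. No
rotational invariance or homogeneity is assumed: one random sign on each of an
arbitrary array of small matrices is enough. If the load on each chip is bounded,
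the rates of the individual users also decouple, on average over the noise level
(Theorem~\ref{users}). We deduce the first level of the hierarchy uniformly in the
numbers of antennas (Theorem~\ref{cdma}). For Gaussian steering matrices, bounded
i.i.d.\ attenuations, and i.i.d.\ symbols we then obtain the whole hierarchy, and
find that the two limits commute (Theorem~\ref{hier}). Decoupling is meant
throughout in the sense of mutual information.

The upper bound is an interpolation in the spirit of \cite{Korada10}. The lower
bound follows the cavity scheme of Aizenman, Sims, and Starr \cite{ASS03}, which
was applied to inference in \cite{Lelarge19}. The main new step is
Lemma~\ref{add}, a dimension-free counterpart of Le Cam's local asymptotic
normality \cite{LeCam00} for dependent interference. It makes concentration of the
overlap unnecessary. Its proof uses a transportation inequality
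\cite{Talagrand96} and the Stein kernel argument of \cite{Ledoux15}.

\section{Model}
The MIMO-CDMA uplink of \cite{Takeuchi07}, with $K$ users, $L$ chips, and $N$
receive antennas, is
\begin{equation}\label{mimocdma}
y_l=\sum_{k=1}^K s_l^kH^kx^k+n_l,\qquad
n_l\sim\mathcal{CN}(0,\sigma^2I_N),\quad l=1,\ldots,L.
\end{equation}
The pairs $(H^k,x^k)$, the chips $s_l^k$, and the noise vectors are independent.
The real and imaginary parts of the chips are i.i.d.\ copies of $\xi/\sqrt{2L}$,
where $\E\xi=0$ and $\E\xi^2=1$. The receiver knows all $s_l^k$ and $H^k$.

We treat (\ref{mimocdma}) as a special case of the real \emph{block channel}
\begin{equation}\label{block}
y_l=\sum_{k=1}^K G_{lk}x_k+z_l\in\mathbb R^{N_l},\qquad
x_k\in\mathbb R^{M_k},\quad z_l\sim\mathcal N(0,I).
\end{equation}
The receiver knows $G=(G_{lk})$ and side information $V=(V_k)$. The pairs
$(x_k,V_k)$, the blocks $G_{lk}$, and the $z_l$ are mutually independent. We
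assume that $P_k=\E\|x_k\|^2$ is finite and that, for some $d\ge1$,
\begin{equation}\label{assume}
\E G_{lk}=0,\qquad \|G_{lk}\|^2\le\frac1d\ \text{ a.s.},\qquad
\sum_l\E[G_{lk}^TG_{lk}]\preceq I .
\end{equation}
Here $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the operator, Frobenius, and
trace norms. The last condition fixes the scale of $x_k$, and $d$ is an effective
spreading factor. The model allows path losses and fading matrices that vary from
chip to chip, sparse or spatially coupled spreading, and inputs $x_k$ that are
entire codewords. Logarithms are natural. We write
\[
\mathcal I=I(x;y\mid G,V),\qquad n=\sum_k(M_k+P_k).
\]

For $\Gamma\succeq0$, let $\psi_k(\Gamma)=I(x_k;\Gamma^{1/2}x_k+z\mid V_k)$ with
$z$ standard Gaussian, and let $E_k(\Gamma)$ be the mean error covariance of the
posterior mean in this channel. The replica potential is the following function
of a positive definite block-diagonal matrix $J=\mathrm{diag}(J_l)$:
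\begin{gather}
\Psi(J)=\sum_k\psi_k(\Gamma_k(J))+\sum_l\kappa(J_l),\label{potential}\\
\Gamma_k(J)=\sum_l\E[G_{lk}^TJ_lG_{lk}],\qquad
\kappa(X)=\tfrac12\{\tr(X-I)-\ln\det X\}.\nonumber
\end{gather}

We recall some facts valid for any input of finite power \cite{Reeves18}. The
matrices $\Gamma$ of independent observations add. The function $\psi_k$ is concave
with gradient $E_k/2$, and $E_k$ is nonincreasing in the semidefinite order. Since
$\tr E_k\le P_k$ and $E_k(\Gamma)\preceq\Gamma^{-1}$, for every $\alpha>0$ we have
\begin{equation}\label{cont}
\psi_k(\Gamma+\alpha I)\le\psi_k(\Gamma)+\frac{\alpha P_k}2,\qquad
|\psi_k(\Gamma)-\psi_k(\Gamma')|\le\frac{\alpha P_k}2
+\frac{\|\Gamma-\Gamma'\|_1}{2\alpha}.
\end{equation}
The minimum of $\Psi$ is attained, and every minimizer solves the Tse--Hanly type
equations
\begin{equation}\label{fixed}
J_l^{-1}=I+\sum_k\E[G_{lk}E_k(\Gamma_k(J))G_{lk}^T].
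\end{equation}
In particular, minimizers satisfy $J\preceq I$. Both $\mathcal I$ and $\min\Psi$
lie in $[0,n/2]$.

Three elementary facts are used repeatedly. First, for $X\succeq0$,
\begin{equation}\label{dual}
\tfrac12\ln\det(I+X)=\min_{J\succ0}\{\tfrac12\tr JX+\kappa(J)\}.
\end{equation}
Second, let $(x,O,w)$ have any joint law and let $g$ be an independent standard
Gaussian vector. Then
\begin{equation}\label{genie}
I(x;O,w+\sqrt\alpha g)-I(x;O)\le h(w+\sqrt\alpha g)-h(\sqrt\alpha g)
\le\frac{\E\|w\|^2}{2\alpha}.
\end{equation}
We call the last quantity the \emph{cost} of revealing $w+\sqrt\alpha g$. Third,
if $F$ is monotone with values in $[0,F_{\max}]$, then for $s>0$
\begin{equation}\label{avg}
\frac1\delta\int_{t_0}^{t_0+\delta}|F(t+s)-F(t)|\,dt\le\frac{sF_{\max}}\delta .
\end{equation}

\section{Cavity Analysis of MIMO-CDMA}
\begin{theorem}\label{main}
There are absolute constants $C_0,c>0$ such that every block channel
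(\ref{block}) satisfying (\ref{assume}) obeys
\[
\Bigl|\mathcal I-\min_J\Psi(J)\Bigr|\le C_0d^{-c}\,n .
\]
\end{theorem}

We prove this in the next four subsections, and then return to
(\ref{mimocdma}).

\subsection{Upper Bound}
Let $J$ minimize $\Psi$. Let $\Lambda_l$ be the block-diagonal matrix whose $k$th
block is $\E[G_{lk}^TJ_lG_{lk}]$, so that $\Lambda_l\preceq I/d$ and
$\sum_l\Lambda_l\preceq I$. Let $\mathcal I_l(\theta)$ be the information about $x$
in the chips $1,\ldots,l$ together with a Gaussian observation of $x$ with matrix
$\theta I+\sum_{l'>l}\Lambda_{l'}$. Delete the chip $l$ from these data, and let
$E^l(\theta)$ be the mean error covariance of $x$ given what remains.

The blocks of chip $l$ are centered, and are independent of each other and of the
remaining data. By the Gaussian maximum entropy bound and (\ref{dual}), restoring
this chip adds at most
\[
\tfrac12\ln\det\Bigl(I+\sum_k\E[G_{lk}E^l_{kk}(\theta)G_{lk}^T]\Bigr)
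\le\kappa(J_l)+\tfrac12\tr\Lambda_lE^l(\theta).
\]
Adding instead a Gaussian observation with matrix $\Lambda_l$ adds at least
$\frac12\tr\Lambda_lE^l(\theta+1/d)$. Hence
\[
\mathcal I_l(\theta)-\mathcal I_{l-1}(\theta)\le\kappa(J_l)
+\tfrac12\tr\Lambda_l\{E^l(\theta)-E^l(\theta+1/d)\}.
\]
Moreover, $\mathcal I\le\mathcal I_L(\theta)$ and
$\mathcal I_0(\theta)\le\sum_k\psi_k(\Gamma_k(J))+\theta n/2$. We sum over $l$ and
average over $\theta\in[0,d^{-1/2}]$. Since
$\sum_l\tr\Lambda_lE^l(0)\le\sum_l\E[x^T\Lambda_lx]\le n$, (\ref{avg}) gives
\begin{equation}\label{upper}
\mathcal I\le\min\Psi+d^{-1/2}n.
\end{equation}

\subsection{The Smoothed Score of the Interference}
Put $\tau=d^{-1/21}$ and let $\delta\in[\tau,1/4]$. We may assume that $d$ is
large, since the theorem is otherwise trivial. Until the end of its proof, $C$
denotes a quantity bounded by an absolute power of $1/\delta$.

Consider an interference vector $Y=Y_0+\sqrt\nu z$, divided into chips, with side
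information $\Omega$. Here $Y_0$ has finite power, $z$ is standard Gaussian, $\nu$
is uniform on $[1,1+\delta]$, and $(Y_0,\Omega)$, $\nu$, $z$ are independent. For
$s\ge0$, let $\phi_s=-\nabla\ln p_s$, where $p_s$ is the density of $Y+\sqrt sg$
given $(\Omega,\nu)$ and $g$ is an independent standard Gaussian vector. Without an
argument, $\phi_s$ is evaluated at $Y+\sqrt sg$. These densities are Gaussian
convolutions. They are therefore smooth and positive, and their scores grow at
most linearly, which justifies the integrations by parts below.

Adding an independent vector replaces the score by its conditional expectation
given the sum \cite{Dembo91}. Thus $\E[\phi_s\phi_s^T]\preceq I$, and the second
moment of the difference of the two scores equals the difference of their second
moments. Applying (\ref{avg}) to the variable $\nu$, we obtain for any fixed
$\Sigma\succeq0$
\begin{equation}\label{S1}
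\E\|\Sigma^{1/2}(\phi_\tau-\phi_0)\|^2\le(\tau/\delta)\tr\Sigma .
\end{equation}
Let $\phi'_\tau$ be the score obtained, with the same $g$, when $Y$ is replaced by
$Y+v$. Here $v$ and any side information on it are independent of everything
above. By de Bruijn's identity \cite{Dembo91},
$\frac12\E[\|\phi_\tau-\phi'_\tau\|^2\mid\nu]$ is minus the $\nu$-derivative of the
conditional information $I(v;Y+v+\sqrt\tau g)$. This information lies in
$[0,\E\|v\|^2/2]$, so that
\begin{equation}\label{S2}
\E\|\phi_\tau-\phi'_\tau\|^2\le\E\|v\|^2/\delta .
\end{equation}
We define the smoothed score and its Jacobian by
\[
f=f(Y)=\E_g\phi_\tau,\qquad D=\nabla f(Y)=\tau^{-1/2}\E_g[\phi_\tau g^T].
\]
The matrix $D$ is symmetric because $f$ is a gradient. Jensen's inequality shows
that $\E[ff^T]\preceq I$ and that (\ref{S1}) holds with $f$ in place of
$\phi_\tau$. Bessel's inequality in $g$ gives, with $D'$ defined from
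$\phi'_\tau$,
\begin{equation}\label{bessel}
\E D^2\preceq I/\tau,\qquad
\E\|\Sigma^{1/2}(D-D')\|_F^2\le\tau^{-1}\E\|\Sigma^{1/2}(\phi_\tau-\phi'_\tau)\|^2 .
\end{equation}

Next, let $B$ be a matrix with $M$ columns formed by stacking independent centered
blocks $G_l$, one for each chip, with $\|G_l\|^2\le1/(\delta d)$ and
$\sum_l\E[G_l^TG_l]\preceq I/\delta$. From now on $\Sigma=\E[BB^T]$. It is block
diagonal, with $\|\Sigma\|\le C/d$ and $\tr\Sigma\le CM$. Define the linear map
$\T X=\sum_l\E[G_l^TX_{ll}G_l]$. For every fixed symmetric $X$,
\begin{equation}\label{hard}
\|\T X\|_F^2\le C\|\Sigma^{1/2}X\|_F^2,\qquad
\E\|B^TXB-\T X\|_F^2\le(C/d)\|\Sigma^{1/2}X\|_F^2 .
\end{equation}
The first bound is the Cauchy--Schwarz inequality. For the second, the centered
terms $G_l^TX_{ll'}G_{l'}$ belonging to different sets $\{l,l'\}$ are orthogonal,
and $\E\|G_l^TX_{ll'}G_{l'}\|_F^2\le(C/d)\E\|G_l^TX_{ll'}\|_F^2$.

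\subsection{Adding One User}
\begin{lemma}\label{add}
Let $(x,V)$, $B$, and $(Y_0,\Omega,\nu,z)$ be independent, with $x\in\mathbb R^M$
and $P=\E\|x\|^2$, and define $\psi$ from $(x,V)$. For any random matrix
$0\preceq\Gamma\preceq I$ on the same probability space,
\[
I(x;Y+Bx\mid\Omega,\nu,B,V)\ge\E\psi(\Gamma)-3\delta(M+P)-C\mathcal R,\qquad
\mathcal R=\tau M+\E\|\T D-\Gamma\|_F^2 .
\]
\end{lemma}

We would like to use the expansion $B^Tf(Y+Bx)\simeq B^Tf(Y)+B^TDBx$. When $M$ is
large, however, $Y+Bx$ may lie where nothing is known about $f$. We therefore cut
$Bx$ into weak pieces and make each piece look exactly like Gaussian noise, at a
small cost in information.

\begin{IEEEproof}
We write $a\approx b$ if $\E\|a-b\|^2\le C\mathcal R$, with the Frobenius norm for
matrices. Let $m=\lceil\tau^{-9}\rceil$ and $\eta=\tau^6$. Then $m\eta^2$,
$1/(m\eta)$, and $m^2/d$ are all at most $4\tau^3$. The vectors
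$g_0,h,z_j',z_j'',g',g''$ below are new independent standard Gaussian vectors.

\emph{1) Splitting the chips.} The receiver assigns the chips independently and
uniformly to $m$ groups. Let $B_j$ be $B$ with the blocks outside group $j$ set to
zero. It has independent centered blocks, so (\ref{hard}) applies to it with $\T/m$
and $\Sigma/m$. For $Q_j=B_j^TB_j$ this gives $\E Q_j\preceq I/(\delta m)$ and
$\E\|Q_j-\E Q_j\|_F^2\le CM/(md)$. By the Hoffman--Wielandt inequality, the
eigenvalues of $Q_j$ satisfy $\E\sum_i(\lambda_i-1/(\delta m))_+^2\le CM/(md)$.
Let $\Pi_j$ project onto the eigenvectors with $\lambda_i\le2/(\delta m)$. It
follows that
\begin{equation}\label{trunc}
\|B_j\Pi_j\|^2\le C/m,\qquad \E\tr Q_j(I-\Pi_j)\le CM/d,\qquad
\E\tr(I-\Pi_j)\le CmM/d .
\end{equation}

\emph{2) Coupling each piece to noise.} Put $s=2/(\delta m\eta)$, and let $E(\cdot)$
be the error covariance of $x$. By (\ref{avg}) there is a
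$\theta\in[\delta,2\delta]$ with $\tr\{E(\theta I)-E((\theta+s)I)\}\le CsM$. Set
\[
U=\sqrt\theta x+g_0,\qquad u=x-\E[x\mid U,V],
\]
so that $\E[uu^T]=E(\theta I)\preceq I/\delta$. For fixed $B_j$, let $\KL_j$ be the
divergence of the law of $B_ju+\sqrt\eta z'_j$ from $\mathcal N(0,\eta I)$. Then
\[
2\eta\KL_j=\tr Q_jE(\theta I)-2\eta I(u;B_ju+\sqrt\eta z'_j).
\]
The output depends on $(U,V)$ only through $u$, so conditioning on $(U,V)$ does
not increase the last information. It is therefore at least
\[
\psi(\theta I+Q_j\Pi_j/\eta)-\psi(\theta I)
\ge\frac1{2\eta}\tr Q_j\Pi_jE((\theta+s)I).
\]
With (\ref{trunc}), this yields $2\eta\E\KL_j\le CM(s/m+1/d)$.

For a Gaussian law with covariance at most $\lambda I$, the transportation and
logarithmic Sobolev inequalities \cite{Talagrand96,Gross75} state that
\begin{equation}\label{T2}
W_2^2\le2\lambda\KL\le\lambda^2\,\mathrm{FI},
\end{equation}
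where $W_2$, $\KL$, and $\mathrm{FI}$ are the quadratic Wasserstein distance, the
divergence, and the relative Fisher information of any other law with respect to
it. Using only $B_j$, $u$, $z'_j$, and new randomness, we can thus construct a
vector $\tilde z_j$ that is standard Gaussian given $B_j$ and satisfies
\begin{equation}\label{couple}
\sqrt\eta\tilde z_j=B_ju+\sqrt\eta z'_j-w_j,\qquad
\sum_{j=1}^m\E\|w_j\|^2\le CM(s+m/d)\le C\tau^3M .
\end{equation}
The $\tilde z_j$ depend on each other. Each one separately is independent of
$(Y,\Omega,\nu,B,h)$ and of the partition.

\emph{3) The receiver.} The receiver generates the $z'_j$ itself. We reveal to it
$U$, $x-\tau^{-1/2}h$, and $w_j-\sqrt{\tau-\eta}z''_j$ for all $j$. By
(\ref{genie}), the total cost is at most $3\delta P/2+C\mathcal R$. Put $B_0=0$ and
\[
Y^{(j)}=Y+\tau^{-1/2}(B-B_j)h,\qquad
\sqrt\tau g_j=\sqrt\eta\tilde z_j+\sqrt{\tau-\eta}z''_j\quad(j\ge1).
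\]
Subtracting $(B-B_j)(x-\tau^{-1/2}h)+B_j\E[x\mid U,V]$ from $Y+Bx$ leaves
$Y^{(j)}+B_ju$. By (\ref{couple}), the receiver can therefore compute $Y^{(0)}$ and
$Y^{(j)}+\sqrt\tau g_j$ for $j\ge1$.

Let $\phi^{(j)}_\tau$ and $D^{(j)}$ be defined from $Y^{(j)}$, given
$(\Omega,\nu,B-B_j)$. Let $\Gamma_0$ be the Frobenius projection of $\T D^{(0)}$ onto
$\{X:0\preceq X\preceq I\}$. From (\ref{S2})--(\ref{hard}),
$\E\|\T D^{(0)}-\T D\|_F^2\le CM/(d\tau^2)$. The projection is a contraction fixing
$\Gamma$, and one more use of (\ref{hard}) gives
\begin{equation}\label{gam}
\Gamma_0\approx\Gamma\approx\T D\approx B^TDB .
\end{equation}
The receiver knows $\Gamma_0$ and forms
\[
T=\sum_{j=1}^m\Pi_jB_j^T\phi^{(j)}_\tau(Y^{(j)}+\sqrt\tau g_j).
\]

\emph{4) Expansion of $T$.} We show in five steps that
\begin{equation}\label{expand}
T\approx B^Tf+\Gamma_0u .
\end{equation}
Unless the terms are orthogonal, we use $\|\sum_ja_j\|^2\le m\sum_j\|a_j\|^2$, which
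involves only the marginal law of each $\tilde z_j$.

First, replace each score in $T$ by $\phi_\tau(Y+\sqrt\tau g_j)$. Given the
partition, $B_j$ is independent of the difference of the two scores and
$\E[B_jB_j^T]\preceq(C/d)I$. By (\ref{S2}), the mean squared error is at most
$Cm^2M/(d\tau)$.

Second, average the $j$th term over $z''_j$. The errors are orthogonal, and the
$j$th has mean square at most $\E\|B_j^T(\phi_\tau-\phi_0)\|^2$. By (\ref{S1}), the
total is at most $C\tau M$.

Third, expand the averaged score in Hermite polynomials of $\tilde z_j$. The
averaging multiplies the component of degree $i$ by $(\eta/\tau)^{i/2}$. Thus
\[
\E_{z''_j}\phi_\tau(Y+\sqrt\tau g_j)=f+\sqrt\eta D\tilde z_j+r_j,\qquad
\E\|B_j^Tr_j\|^2\le(\eta/\tau)^2\tr\Sigma/m .
\]
Dropping all $r_j$ gives a mean squared error of at most $Cm\eta^2M/\tau^2$.

Fourth, substitute (\ref{couple}) for $\sqrt\eta\tilde z_j$. The terms containing
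$z'_j$ are orthogonal and contribute at most $C\eta M/\tau$. Since $w_j$ is
independent of $D$, (\ref{bessel}) and (\ref{trunc}) show that the terms containing
$w_j$ contribute at most $C\tau^{-1}\sum_j\E\|w_j\|^2$. All errors so far are at
most $C\tau M$, so
\[
T\approx\sum_j\Pi_jB_j^Tf+\sum_j\Pi_jB_j^TDB_ju .
\]

Fifth, by (\ref{trunc}) the first sum differs from $B^Tf$ by at most $Cm^2M/d$ in
mean square. For the second sum, we write
\[
\Pi_jB_j^TDB_j-\frac{\Gamma_0}m
=\Pi_j\Bigl(B_j^TDB_j-\frac{\T D}m\Bigr)+\frac{\Pi_j(\T D-\Gamma_0)}m
-\frac{(I-\Pi_j)\Gamma_0}m .
\]
After summation over $j$, the three terms have mean squares at most $CmM/(d\tau)$,
$C\mathcal R$, and $CmM/d$. The vector $u$ is independent of these matrices and
$\E[uu^T]\preceq I/\delta$. This proves (\ref{expand}).

\emph{5) Gaussianity of $B^Tf$.} We condition on
$\mathcal E=(Y^{(0)},\Omega,\nu,B)$, which determines $\Gamma_0$. With
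$v=-\tau^{-1/2}h$ we have $Y=Y^{(0)}+Bv$, and the conditional density of $v$ is
proportional to $p_0(Y^{(0)}+Bv)e^{-\tau\|v\|^2/2}$. Its score is
$\zeta=B^T\phi_0+\tau v$, and (\ref{S1}) gives $\zeta\approx B^Tf$. Let
$Z=B^Tf+\sqrt\delta g'$. Integrating by parts in $v$ and then in $g'$, we have for
every smooth test function $F$
\[
\E[\zeta F(Z)\mid\mathcal E]=\E[B^TDB\,\nabla F(Z)\mid\mathcal E]
=\delta^{-1/2}\E[B^TDBg'F(Z)\mid\mathcal E].
\]
The conditional score of $Z$ is $\phi_Z=\delta^{-1/2}\E[g'\mid Z,\mathcal E]$.
Consequently,
\[
(\Gamma_0+\delta I)\phi_Z-Z
=\E\bigl[\zeta-B^Tf-\delta^{-1/2}(B^TDB-\Gamma_0)g'\bigm|Z,\mathcal E\bigr]\approx0,
\]
where we used (\ref{gam}). The mean relative Fisher information of $Z$ with respect
to $\mathcal N(0,\Gamma_0+\delta I)$ is thus at most $C\mathcal R$. By (\ref{T2}),
there is a vector $Z'\approx Z$ that has exactly this Gaussian law given
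$\mathcal E$. We construct it from $(Z,\mathcal E)$ and new randomness, so that
$(Z',\mathcal E)$ is independent of $(x,V)$.

\emph{6) Conclusion.} The receiver computes
$T+\sqrt\delta g'+\Gamma_0\E[x\mid U,V]=\Gamma_0x+Z'+e$, where $e\approx0$. We reveal
$e-\sqrt\delta g''$ at a cost of at most $C\mathcal R$. The receiver then has
$\Gamma_0x+Z'+\sqrt\delta g''$. This is a Gaussian channel whose matrix is known,
is independent of $(x,V)$, and equals
$\Gamma_0^2(\Gamma_0+2\delta I)^{-1}\succeq\Gamma_0-2\delta I$. By (\ref{cont}), it
carries information at least $\E\psi(\Gamma_0)-\delta P$. Finally, (\ref{cont}),
(\ref{gam}), and $\|X\|_1\le\delta^2M+\delta^{-2}\|X\|_F^2$ give
$\E\psi(\Gamma_0)\ge\E\psi(\Gamma)-\delta(M+P)/2-C\mathcal R$. Subtracting the costs
proves the lemma.
\end{IEEEproof}

\subsection{Lower Bound}
We let the system grow. Take independent $a$ and $\nu$, uniform on $[1-\delta,1]$
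and $[1,1+\delta]$. For $t\in[\delta,1]$, keep each user with probability $t$ and
each chip with probability $at$, independently. Multiply all blocks by $t^{-1/2}$
and let the noise variance be $\nu$. The receiver knows all these choices. Let
$F(t)$ be the mean mutual information. Then $F(\delta)\ge0$ and
$F(1)\le\mathcal I$.

Fix $t$, and let $\phi_s$, $f$, $D$ refer to the output of this system, padded with
zeros on the deleted chips. Assign all $L$ chips independently and uniformly to
$m'=\lceil\tau^{-2}\rceil$ classes, and let $i(l)$ be the class of chip $l$. Let
$\mathcal F_i$ be generated by $a$, $\nu$, $V$, the classes, the set of kept users,
and the indicators, blocks, and received outputs of the chips outside class $i$.
Write $\E_l$ for the expectation given $\mathcal F_{i(l)}$ and given that chip $l$
is kept. We define, for every $l$, the random matrix
\begin{equation}\label{Jl}
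J_l=\E_l[\phi_{0,l}\phi_{0,l}^T]=\nu^{-1/2}\E_l[\phi_{0,l}z_l^T].
\end{equation}
The two forms agree because $\sqrt\nu\phi_{0,l}$ is the posterior mean of $z_l$.
Being a conditional Fisher information matrix, $J_l$ satisfies
$0\prec J_l\preceq I/\nu$. We do not need $J$ to concentrate. We only need all
users and all chips to see the same $J$.

\begin{lemma}\label{ident}
Let $\T$ be defined from the blocks $t^{-1/2}G_{lk}$ of user $k$, and let $D^k$ be
the matrix $D$ of the system with this user deleted. Then
$\E\|\T D^k-a\Gamma_k(J)\|_F^2\le C\tau(M_k+P_k)$.
\end{lemma}
\begin{IEEEproof}
By (\ref{S2})--(\ref{hard}), $\E\|\T D^k-\T D\|_F^2\le CP_k/(d\tau)$. It remains to
consider $\T D=\sum_lX_l$, where $X_l$ is the term containing $D_{ll}$. We have
$\sum_l\E\|X_l\|_F^2\le(C/d)\E\|\Sigma^{1/2}D\|_F^2\le CM_k/(d\tau)$. The classes are
independent of $D$, so for each $i$
\begin{equation}\label{sample}
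\E\Bigl\|\T D-m'\sum_{l:\,i(l)=i}X_l\Bigr\|_F^2\le\frac{Cm'M_k}{d\tau}\le C\tau M_k .
\end{equation}

Now delete the chips of class $i$, and let $\phi'_\tau$ and $D'$ refer to the
resulting system. A padded score is the posterior mean of the total noise divided
by $\nu+\tau$. Hence $\phi'_\tau$ is a conditional expectation of $\phi_\tau$. It
follows that $\E\|\Sigma^{1/2}\phi_\tau\|^2\in[0,\tr\Sigma]$ is a nondecreasing
function of the probability of keeping a chip, and that
$\E[\|\Sigma^{1/2}(\phi_\tau-\phi'_\tau)\|^2\mid a]$ is its increment from
$at(1-1/m')$ to $at$. By (\ref{avg}), the mean of this increment is at most
$CM_k/m'$. The inequality (\ref{bessel}) holds for this pair as well, and $D'$ is
$\mathcal F_i$-measurable. Therefore
\[
\E\|\T D-\E[\T D\mid\mathcal F_i]\|_F^2\le\E\|\T D-\T D'\|_F^2
\le\frac{CM_k}{m'\tau}\le C\tau M_k .
\]
We take the conditional expectation given $\mathcal F_i$ inside (\ref{sample}) and
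average over $i$. Thus $\T D$ is within $C\tau M_k$, in mean square, of
\[
\sum_l\E[X_l\mid\mathcal F_{i(l)}]=a\Gamma_k(\tilde J),\qquad
\tilde J_l=\E_l[D_{ll}]=\nu^{-1/2}\E_l[f_lz_l^T].
\]
Bessel's inequality in $z_l$ and (\ref{Jl}) give
$\|\Sigma_{ll}^{1/2}(\tilde J_l-J_l)\|_F^2\le
\E_l\|\Sigma_{ll}^{1/2}(f_l-\phi_{0,l})\|^2$. Since a chip is kept with probability
at least $\delta/2$, (\ref{S1}) and (\ref{hard}) yield
$\E\|\Gamma_k(\tilde J)-\Gamma_k(J)\|_F^2\le C\tau M_k$.
\end{IEEEproof}

The derivative of $F$ is the sum of three contributions. The probability of keeping
a user contributes the sum over $k$ of the information gained by adding user $k$ to
the system without it. We apply Lemma~\ref{add}, conditionally on $a$ and the set
of kept chips, with $\Gamma=a\Gamma_k(J)$. By Lemma~\ref{ident}, this contribution
is at least
\[
\sum_k\E\psi_k(a\Gamma_k(J))-(3\delta+C\tau)n .
\]

The probability of keeping a chip contributes $a$ times the sum over $l$ of
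$h(y_l\mid\text{other data})-h(\sqrt\nu z_l)$. A density with Fisher information
matrix $X$ has entropy at least $\frac12\ln\det(2\pi eX^{-1})$; this is Stam's
isoperimetric inequality \cite{Dembo91} after a linear change of variables. The
conditional score of $y_l$ is $\phi_{0,l}$, and $-\ln\det$ is convex. This
contribution is therefore at least $-\frac12\sum_l\E[a\ln\det(\nu J_l)]$.

Finally, the factor $t^{-1/2}$ and the noise variance enter only through $t\nu$.
By de Bruijn's identity, the factor contributes
$\frac12\sum_l\E[a\tr(\nu J_l-I)]$.

The last two expressions add up to $\sum_l\E[a\kappa(\nu J_l)]$. Concavity gives
$\psi_k(a\Gamma_k(J))\ge(a/\nu)\psi_k(\Gamma_k(\nu J))$, and $\kappa\ge0$. We obtain
\[
F'(t)\ge\E\Bigl[\frac a\nu\Psi(\nu J)\Bigr]-(3\delta+C\tau)n
\ge(1-2\delta)\min\Psi-(3\delta+C\tau)n .
\]
Integration over $[\delta,1]$ gives
$\mathcal I\ge\min\Psi-(5\delta+\delta^{-A}\tau)n$ for an absolute constant $A$. We
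choose $\delta=\tau^{1/(A+1)}$. Together with (\ref{upper}), this proves
Theorem~\ref{main}.

\subsection{Decoupling of the Users}
Let the noise variance in (\ref{block}) be $\sigma^2$, so that $\kappa(J_l)$ in
(\ref{potential}) becomes $\kappa(\sigma^2J_l)$. Let $J^\sigma$ be any measurable
choice of minimizer. The rate of user $k$ under separate decoding is
$\iota_k=I(x_k;y\mid G,V)$. We average over $\sigma^2$, because minimizers need not
agree at a phase transition. Any other octave of noise levels is covered by
scaling the inputs.

\begin{theorem}\label{users}
Assume (\ref{assume}) and $\sum_k\E[G_{lk}G_{lk}^T]\preceq bI$ for all $l$, with
$b\ge1$. Let $n'=n+\sum_lN_l$. Then, with absolute constants $C_1,c_1>0$,
\[
\int_1^2\sum_k\bigl|\iota_k-\psi_k(\Gamma_k(J^\sigma))\bigr|\,d\sigma^2
\le C_1\sqrt b\,d^{-c_1}n' .
\]
\end{theorem}
\begin{IEEEproof}
For a block-diagonal noise covariance $I/2\preceq R\preceq3I$, let $\mathcal H(R)$
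be $h(y\mid G,V)$ minus the entropy of standard noise. After whitening,
Theorem~\ref{main} reads
\begin{equation}\label{color}
\Bigl|\mathcal H(R)-\min_J\Bigl\{\sum_k\psi_k(\Gamma_k(J))
+\tfrac12\tr(JR-I)-\tfrac12\ln\det J\Bigr\}\Bigr|\le\omega n' .
\end{equation}
Here $\omega$ is an absolute multiple of $d^{-c}$, chosen so that (\ref{color})
also holds after deleting or duplicating any set of users. We may assume
$d^{-1/2}\le\omega\le1/16$. Put $s=\omega^{1/4}$ and $p=\omega^{1/2}$.

We first show that all near-minimizers are close. The gradient of $\mathcal H$ is
$\mathcal J(R)/2$, where $\mathcal J(R)$ is the block-diagonal part of the mean
Fisher information matrix of $y$. It is nonincreasing in $R$. Let
$\Delta=\tr\{\mathcal J((\sigma^2-s)I)-\mathcal J((\sigma^2+s)I)\}$, so that
$\int_1^2\Delta\,d\sigma^2\le4sn'$. For a symmetric block-diagonal $X$ with
$\|X\|\le1$, monotonicity gives
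\[
\mathcal H(\sigma^2I+sX)-\mathcal H(\sigma^2I)
\ge\tfrac s2\tr X\mathcal J(\sigma^2I)-s\Delta .
\]
If $\Psi(J)\le\min\Psi+\varepsilon$, then (\ref{color}) bounds the left-hand side by
$\frac s2\tr XJ+\varepsilon+2\omega n'$. Optimizing over $X$, we obtain
\begin{equation}\label{near}
\|J-\mathcal J(\sigma^2I)\|_1\le2\Delta+2(\varepsilon+2\omega n')/s .
\end{equation}

Fix a set $\mathcal A$ of users, and let $\mathcal A'$ contain each of its elements
independently with probability $p$. Let $\mathcal I_-$ be the information after
deleting the users in $\mathcal A'$, and $\mathcal I_+$ that after adding an
independent copy of each. Let $J_\pm$ minimize the corresponding potentials. An
independent interferer cannot increase the rate of a user, so the chain rule gives
$\mathcal I_+-\mathcal I\le\sum_{\mathcal A'}\iota_k\le\mathcal I-\mathcal I_-$.
By (\ref{color}),
\begin{equation}\label{sand}
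\sum_{k\in\mathcal A'}\psi_k(\Gamma_k(J_+))-2\omega n'
\le\sum_{k\in\mathcal A'}\iota_k
\le\sum_{k\in\mathcal A'}\psi_k(\Gamma_k(J_-))+2\omega n' .
\end{equation}
Since $\Psi(J_\pm)\le\min\Psi+\sum_{\mathcal A'}P_k/2$, (\ref{near}) shows that
$X_\pm=J_\pm-J^\sigma$ satisfies $\E\|X_\pm\|_1\le4\Delta+9sn'$.

Let $\Sigma_k=\mathrm{diag}_l(\E[G_{lk}G_{lk}^T])$. The mean of
$\sum_{\mathcal A'}\Sigma_k$ is at most $pbI$, and its variance in Frobenius norm is
at most $\sum_k\|\Sigma_k\|_F^2\le n'/d$. As $\|X_\pm\|_F^2\le n'$,
\[
\E\sum_{k\in\mathcal A'}\|\Gamma_k(X_\pm)\|_1
\le\E\tr\Bigl(|X_\pm|\sum_{k\in\mathcal A'}\Sigma_k\Bigr)
\le pb(4\Delta+9sn')+\omega n' .
\]
We sum the second bound of (\ref{cont}) over $\mathcal A'$, take expectations, and
optimize $\alpha$. Dividing the expectation of (\ref{sand}) by $p$ then gives
\[
\Bigl|\sum_{k\in\mathcal A}\{\iota_k-\psi_k(\Gamma_k(J^\sigma))\}\Bigr|
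\le2pn'+\sqrt{n'\{b(4\Delta+9sn')+pn'\}} .
\]
Take for $\mathcal A$ the set where the summand is positive and then its complement,
and integrate over $\sigma^2$.
\end{IEEEproof}

\subsection{The MIMO-CDMA Channel}
Let $\mathcal I_{\rm CDMA}$ be the mutual information of (\ref{mimocdma}) given the
chips and the channel matrices. For a Hermitian $R\succ0$, let $\mathcal I^k(R)$ be
the mutual information, given $H^k$, of the single-user MIMO channel
$H^kx^k+n^k$ with $n^k\sim\mathcal{CN}(0,R)$.

\begin{theorem}\label{cdma}
There is a sequence $\varepsilon_L\to0$, depending only on the law of $\xi$, such
that for all $K$ and $N$, all numbers of transmit antennas, and all laws of the
$(H^k,x^k)$ with finite received power,
\[
\Bigl|\mathcal I_{\rm CDMA}-\min_R\Bigl\{\sum_k\mathcal I^k(R)
+L\,\KL\bigl(\mathcal{CN}(0,\sigma^2I_N)\,\|\,\mathcal{CN}(0,R)\bigr)\Bigr\}\Bigr|
\le\varepsilon_L\sum_k\Bigl(N+\frac{\E\|H^kx^k\|^2}{\sigma^2}\Bigr).
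\]
If $\xi$ is bounded, then $\varepsilon_L=O(L^{-c})$.
\end{theorem}
\begin{IEEEproof}
Suppose first that $\xi$ is bounded. Identify $\mathbb C^N$ with $\mathbb R^{2N}$,
and take $x_k=\sqrt2H^kx^k/\sigma$ and $V_k=H^k$. Let $G_{lk}$ be multiplication by
$s_l^k$. Then (\ref{assume}) holds with $d=L/\|\xi\|_\infty^2$. If $O$ denotes
multiplication by the imaginary unit, then
$\Gamma_k(J)=\frac1{2L}\sum_l(J_l+O^TJ_lO)$. Replacing every $J_l$ by this average
leaves $\Gamma_k(J)$ unchanged. It does not increase $\sum_l\kappa(J_l)$, because
$\kappa$ is convex and orthogonally invariant. The average commutes with $O$, so it
represents a Hermitian matrix $\sigma^2R^{-1}$. Now $\Psi$ is the expression in
braces, and Theorem~\ref{main} applies.

For general $\xi$ and any $\alpha>0$, there is a bounded $\xi'$ with mean zero,
variance one, and $\E(\xi-\xi')^2\le\alpha^2$. Let $G'$ and $\mathcal I'$ be the
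corresponding matrix and information, and let the receiver know both matrices.
Revealing $(G-G')x+\sqrt\alpha g$ costs at most $\alpha n/2$ and produces the primed
channel with noise variance $1+\alpha$. By concavity in the signal-to-noise ratio,
$\mathcal I\ge\mathcal I'/(1+\alpha)-\alpha n/2\ge\mathcal I'-\alpha n$. The same
holds with the roles exchanged, and the two potentials are equal. We let
$L\to\infty$ and then $\alpha\to0$.
\end{IEEEproof}

This is the many-user formula of \cite{Takeuchi07}, and (\ref{fixed}) becomes their
fixed-point equation for $R$. For bounded chips, Theorem~\ref{users} applies with
$b=\max(1,K/L)$ and identifies the rates of the users with the $\mathcal I^k(R)$.

\section{Analysis of MIMO}
At bounded load and bounded signal-to-noise ratio per receive antenna, the
approximation of $\mathcal I_{\rm CDMA}/(LN)$ in Theorem~\ref{cdma} is uniform in
$N$. This already settles the order of limits for identically distributed users and
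any fading model. If the limit $L\to\infty$ with $K/L\to\beta$, followed by
$N\to\infty$, exists, then the joint limit exists and has the same value.

We now evaluate it for the model with $S$ scatterers \cite{Muller03,Takeuchi07},
\[
H^k={\Phi^k}^*A^k\Theta^k .
\]
Here $\Phi^k$ is $S$-by-$N$ with i.i.d.\ $\mathcal{CN}(0,1/N)$ entries, and
$\Theta^k$ is $S$-by-$M$ with i.i.d.\ $\mathcal{CN}(0,1/S)$ entries. The diagonal
entries of the diagonal matrix $A^k$ are i.i.d.\ copies of a bounded variable $A$.
The symbols $x^k_m$ are i.i.d.\ copies of a variable $X$ with $P=\E|X|^2<\infty$.
All these are independent, and we scale $X$ so that $\sigma^2=1$. Let
$\psi(r)=I(X;\sqrt rX+z)$ with $z\sim\mathcal{CN}(0,1)$, and let
$\mathsf k(t)=t-1-\ln t$. Define
\begin{equation}\label{final}
\mathcal C=\min_{j,v,w}\Bigl\{\beta\mu\,\psi\bigl(jv\,\E[|A|^2w(A)]\bigr)
+\beta\rho\,\E\mathsf k(w(A))+\beta\,\mathsf k(v)+\mathsf k(j)\Bigr\},
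\end{equation}
where $j,v\in(0,1]$ and $w$ is a function with values in $(0,1]$.

\begin{theorem}\label{hier}
In this model, let $L,N\to\infty$ at any relative speed, with $K/L\to\beta$,
$M/N\to\mu$, and $S/N\to\rho$, all in $(0,\infty)$. Then
$\mathcal I_{\rm CDMA}/(LN)\to\mathcal C$. Moreover, for all but countably many
$\mu$, the information between one symbol $x^k_m$ and the whole output, given the
chips and the channel matrices, tends to $\psi(r_*)$. Here $r_*$ is the argument of
$\psi$ at any minimizer of (\ref{final}).
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{cdma}, we need $\mathcal I^k(R)$ up to an error $o(N)$ that is
uniform in $R\succeq I$. We omit the index $k$. By unitary invariance we may take
$R^{-1}=\mathrm{diag}(j_1,\ldots,j_N)$. The two arguments in the proof of
Theorem~\ref{cdma} extend Theorem~\ref{main} to $O(N)$ scalar inputs of bounded
power and independent circular Gaussian entries of variances $O(1/N)$ on $O(N)$
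outputs. The $J_l$ are then scalars, $\kappa$ becomes $\mathsf k$, and the error is
$o(N)$ uniformly. We apply this twice.

By concavity, $\psi(r)=\min_{0\le e\le P}\{\psi^*(e)+er\}$, where
$\psi^*(e)=\sup_{r\ge0}\{\psi(r)-er\}$. Condition on $\Phi$ and the attenuations,
and let $\lambda_i$ be the squared singular values of $R^{-1/2}\Phi^*A$. As $\Theta$
is unitarily invariant, the channel is equivalent to
$y_i=\sqrt{\lambda_i}\sum_m\Theta_{im}x_m+z_i$. The $\lambda_i$ are bounded by a
constant outside an event of vanishing probability. That event contributes $o(N)$,
since the quantities involved are $O(\|\Phi\|_F^2)$. With $\gamma=M/S$,
Theorem~\ref{main} and (\ref{dual}) give
\[
\mathcal I^k(R)=\E\min_{0\le e\le P}\{M\psi^*(e)+\ell(e)\}+o(N),\qquad
\ell(e)=\sum_i\ln(1+\gamma e\lambda_i).
\]
Removing one scatterer changes $\ell(e)$ by at most a constant times the squared
norm of its row of $\Phi$. By the Efron--Stein inequality, $\ell(e)$ has variance
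$O(N)$. It is also Lipschitz in $e$ with constant $O(\|\Phi\|_F^2)$. We may
therefore replace $\ell(e)$ by its mean inside the minimum.

This mean is the mutual information of the channel
$y_i=\sqrt{j_i}\sum_s\bar\Phi_{si}A_sg_s+z_i$, with independent inputs $A_sg_s$,
where $g_s\sim\mathcal{CN}(0,\gamma e)$, and side information $A_s$. A second
application of Theorem~\ref{main} gives
\[
\E\ell(e)=\min_{v_1,\ldots,v_N\in(0,1]}\Bigl\{S\,\E\ln\Bigl(1+\gamma e|A|^2
\frac1N\sum_ij_iv_i\Bigr)+\sum_i\mathsf k(v_i)\Bigr\}+o(N).
\]
The divergence in Theorem~\ref{cdma} equals $\sum_i\mathsf k(j_i)$. Since the
logarithm is concave, the total objective is at least the average over $i$ of its
values at the constant choices $(j,v)=(j_i,v_i)$. Constants are thus optimal, and
$\mathcal I_{\rm CDMA}/(LN)$ converges to
\[
\min_{e,j,v}\Bigl\{\beta\mu\psi^*(e)+\beta\rho\,\E\ln\Bigl(1+\frac\mu\rho e|A|^2jv\Bigr)
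+\beta\,\mathsf k(v)+\mathsf k(j)\Bigr\}.
\]
Writing the logarithm as a minimum over $w$ by (\ref{dual}), and then minimizing
over $e$, we obtain (\ref{final}).

For the second claim, let $\mathcal I_M$ be $\mathcal I_{\rm CDMA}$ with $M$ transmit
antennas per user, and let $\iota$ be the information of one symbol. All symbols
have the same $\iota$ by symmetry. As in the proof of Theorem~\ref{users}, the
chain rule gives
\[
\mathcal I_{M+M'}-\mathcal I_M\le KM'\iota\le\mathcal I_M-\mathcal I_{M-M'}.
\]
We take $M'=\lfloor\varepsilon N\rfloor$, pass to the limit, and let
$\varepsilon\to0$. This shows that $\beta\iota\to\partial\mathcal C/\partial\mu$
wherever the derivative exists. By (\ref{final}), $\mathcal C$ is a minimum of
affine functions of $\mu$. The derivative therefore exists outside a countable set,
and it equals $\beta\psi(r_*)$ for every minimizer.
\end{IEEEproof}

In the notation of \cite{Takeuchi07}, the three levels have noise variances
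$R=1/j$, $\zeta^2=1/(jv)$, and $\xi^2=1/r_*$. The three terms containing
$\mathsf k$ are their three Kullback--Leibler divergences, $\mathcal C/\mu$ is their
spectral efficiency per chip and per transmit antenna, and $\psi(r_*)$ is the rate
of their scalar Gaussian channel. Since the joint limit exists, taking the upper or
lower limit in $N$ first and then $L\to\infty$ also gives $\mathcal C$. Thus their
formula is correct for this model, and the dependence on the order of limits that
they expected does not occur.

\section{Conclusion}
We proved the replica formula for channels with small independent zero-mean blocks
and independent inputs of finite power, with a normalized error that depends only
on the effective spreading factor. It follows that the MIMO-CDMA channel decouples
into single-user MIMO channels uniformly in the numbers of antennas. With Gaussian
steering matrices, bounded i.i.d.\ attenuations, and i.i.d.\ symbols, it decouples
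further into scalar channels, in whichever order the limits are taken. The
exponents $c$ and $c_1$ given by the proofs are small, and we have not optimized
them. The results concern mutual information; we have not treated the moments of the
posterior mean estimator or mismatched detectors.

\end{document}
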